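\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\trueparagraph}[1]{\smallskip\noindent\textbf{#1}}

\title{Polynomial and Tight Submodularity Gaps\\ for Steiner Tree and Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The submodularity gap of an optimization problem measures how well its optimal cost, viewed as a function of the set of requests, can be approximated by a submodular function. B\"ohm, Byrka, Lewandowski and Marcinkowski proved lower bounds of $\Omega(\log n)$ for Steiner Tree and $\Omega(\log n/\log\log n)$ for Uncapacitated Facility Location.

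We show that on instances with at most $n$ requests the gaps are exponentially larger: $\Theta(n)$ for Steiner Tree and $\Omega(n^{0.82})$ for Facility Location. In particular, they far exceed the competitive ratios of the online variants. We also determine the gap of Facility Location in terms of the number $N$ of all candidate clients, by constructing a $(2+o(1))\ln N/\ln\ln N$ submodular approximation for every metric and all opening costs. This is optimal up to the factor $2$. Finally, we show that the $\Omega(\log N)$ bound for Steiner Tree holds already in the Euclidean plane.
\end{abstract}

\section{Introduction}

Serving many requests together is usually cheaper than serving them separately, and submodularity is the most convenient way to formalize this effect. The optimal costs of Steiner Tree (ST) and Uncapacitated Facility Location (UFL) are not submodular in the set of requests. B\"ohm, Byrka, Lewandowski and Marcinkowski~\cite{BBLM} asked how far from submodular they are, and called the resulting factor the \emph{submodularity gap}. In this work we show that the answer depends drastically on whether one counts the requests that are made or all the requests that could be made.

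\subsection{Motivation}

Several routing and location problems have good approximation algorithms when the cost of serving a group of requests is submodular~\cite{Abbasi,BO}. A submodular proxy for the true cost makes such algorithms applicable, at the price of the gap.

Herer~\cite{Herer} showed that tour lengths have no constant-factor proxy. On $N$-point metrics, the tree embeddings of~\cite{FRT} give an $O(\log N)$ proxy for Steiner Tree~\cite{GNR,BBLM}, and B\"ohm et al.\ matched this on diamond graphs. For UFL with $n$ clients they proved a lower bound of $\Omega(\log n/\log\log n)$ and gave no upper bound. We are not aware of later improvements.

Two questions remain. First, a single group of requests is often tiny compared with the underlying network. Is there a proxy whose quality is logarithmic in the size of the group, whatever the network? Second, when all candidate clients are counted, is the lower bound for UFL tight? We answer the first question in the negative and the second in the affirmative.

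\subsection{Formal statement}

Both problems are given by a finite metric space with distance $d$ and a finite set $V$ of \emph{candidate requests}, each located at a point of the space. For $S\subseteq V$ we write $c(S)$ for the optimal cost of serving $S$.

\trueparagraph{Steiner Tree.} One point is the root, and $c(S)$ is the least length of a tree containing the root and the terminals $S$.

\trueparagraph{Uncapacitated Facility Location.} A nonempty set $F$ of facilities is given, with opening costs $f_v\ge0$. Several clients may share a location. We have $c(\emptyset)=0$ and otherwise
\[
c(S)=\min_{\emptyset\ne F'\subseteq F}\Bigl(\sum_{v\in F'}f_v+\sum_{j\in S}d(j,F')\Bigr).
\]

\trueparagraph{Submodularity gap.} A function $g\colon2^V\to\Real$ is \emph{submodular} if $g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$ for all $A,B\subseteq V$. We look for a submodular $g$, not necessarily monotone, with
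\begin{equation}\label{eq:approx}
c(S)\le g(S)\le\lambda\,c(S).
\end{equation}
For a problem $P$ we define two quantities.
\begin{itemize}
\item $SG_n(P)$ is the least $\lambda$ such that, for every choice of the metric and the other data, some submodular $g$ satisfies~\eqref{eq:approx} for all $S$ with $|S|\le n$.
\item $SG(P,N)$ is the least $\lambda$ such that, whenever $|V|\le N$, some submodular $g$ satisfies~\eqref{eq:approx} for all $S$.
\end{itemize}
Since $c$ is monotone and subadditive, the modular function $g(S)=\sum_{j\in S}c(\{j\})$ shows that
\begin{equation}\label{eq:trivial}
SG(P,n)\le SG_n(P)\le n.
\end{equation}
The lower bounds of~\cite{BBLM} apply to both quantities.

\subsection{Relation with cost sharing schemes and online algorithms}

Both problems have constant-factor cross-monotone cost sharing schemes~\cite{JV,PT}. On $n$ requests in an arbitrary metric, their online variants have competitive ratios $\Theta(\log n)$ for Steiner Tree~\cite{IW} and $\Theta(\log n/\log\log n)$ for UFL~\cite{Fotakis}. The lower bounds of~\cite{BBLM} are built from the hard online instances and have the same order. That paper asks how much is lost in passing from a cost sharing scheme to a submodular proxy, and whether bounds on the gap can give bounds on competitive ratios. Our results show that, as a function of the number of requests, the loss can be linear, and the gap can be exponential in the competitive ratio.

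\subsection{Our results}

For Steiner Tree, no submodular function beats the modular one by more than a constant factor.

\begin{theorem}\label{thm:st}
$SG_n(ST)=\Theta(n)$.
\end{theorem}

A shortest tour through the root and the terminals has length between $c(S)$ and $2c(S)$, so the same holds for Subset TSP.

\begin{corollary}
$SG_n(TSP)=\Theta(n)$.
\end{corollary}

For UFL with $n$ clients we raise $\Omega(\log n/\log\log n)$ to a polynomial. Let $\Gamma_*=\min_{x>0}\Gamma(x)=0.8856\ldots$ be the minimum of Euler's gamma function.

\begin{theorem}\label{thm:fl}
$SG_n(UFL)\ge n^{\alpha-o(1)}$, where $\alpha=1+\log_2\Gamma_*=0.8247\ldots$ This holds even if all opening costs are equal.
\end{theorem}

We do not know whether this exponent is optimal. However, if the proxy has to overestimate the cost of \emph{all} sets, then its worst ratio on sets of $n$ requests can be found exactly.

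\begin{theorem}\label{thm:exact}
For every $n\ge1$ and $\varepsilon>0$, both ST and UFL have an instance in which every submodular $g$ with $g\ge c$ satisfies $g(S)\ge(n-\varepsilon)c(S)$ for some $S$ with $|S|=n$ and $c(S)>0$.
\end{theorem}

These three theorems come from a random process that repeatedly deletes a request or adds a twin of it. A symmetric submodular function cannot increase in expectation along the process, yet the process turns a cheap set into one whose requests are all far apart.

The metrics involved have far more than $n$ points, and this is unavoidable. For Steiner Tree this follows from the $O(\log N)$ bound. For UFL it follows from our next theorem, which settles the order of the gap in terms of $N$.

\begin{theorem}\label{thm:tight}
$\displaystyle(1-o(1))\frac{\ln N}{\ln\ln N}\le SG(UFL,N)\le(2+o(1))\frac{\ln N}{\ln\ln N}$.
\end{theorem}

The new part is the upper bound. The lower bound is the argument of~\cite{BBLM} with tuned parameters. Lastly, we replace the diamond graphs by a planar point set. For comparison, the online lower bound of Alon and Azar~\cite{AA} for the plane is smaller by a factor of $\log\log N$.

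\begin{theorem}\label{thm:plane}
Restricted to $N$-point subsets of the Euclidean plane, the submodularity gap of Steiner Tree is $\Theta(\log N)$.
\end{theorem}

\section{Submodularity Gap for Steiner Tree}\label{sec:st}

The metric and the random process of this section are used again for UFL, so we set them up for both problems. As in~\cite{BBLM}, we average the proxy over the symmetries of the metric. We get enough symmetries from the following theorem, which has a short combinatorial proof in~\cite{HKN}.

\begin{theorem}[Solecki~\cite{Solecki}, Vershik~\cite{Vershik}]\label{thm:eppa}
Every finite metric space $A$ is a subspace of a finite metric space $B$ such that every isometry between two subspaces of $A$ extends to an isometry of $B$ onto itself.
\end{theorem}

\trueparagraph{The instances.} Fix integers $n,T\ge1$ and put $R=2^T$. A \emph{configuration} is a nonempty finite metric space whose nonzero distances lie in $\{2,4,8,\dots,2R\}$. It is \emph{spread} if they all equal $2R$.

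Up to isometry there are finitely many configurations with at most $n$ points. Let $A$ be their disjoint union, with distance $2R$ between different parts. Take $B$ from Theorem~\ref{thm:eppa} and replace its metric $d$ by $\min(d,2R)$. This changes nothing on $A$ and keeps all isometries of $B$.

The candidate requests are the points of $B$. For ST we add a root at distance $R$ from every point. For UFL we place a facility of cost $R$ at every point. In both cases $c$ is invariant under the isometries of $B$, and
\begin{equation}\label{eq:spread}
c(S)\ge R|S|\qquad\text{for every spread }S\subseteq B.
\end{equation}
For ST this holds because a tour through $S$ and the root has length at least $2R|S|$. For UFL, every client either pays at least $R$ for its connection or has an open facility at distance less than $R$, and no facility is that close to two of the clients.

\trueparagraph{Moves.} Let $C$ be a configuration with at least two points. Let $y\in C$ and $\delta\in\{2,4,\dots,R\}$ be such that $d(y,x)\ge\delta$ for all other $x\in C$. Put $C^-=C\setminus\{y\}$. Let $C^+$ be $C$ with an added \emph{twin} $y'$, where
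\[
d(y',y)=2\delta,\qquad d(y',x)=d(y,x)\quad\text{for }x\in C^-.
\]
A triangle containing both $y$ and $y'$ has sides $2\delta,s,s$ with $s\ge\delta$, so $C^+$ is a configuration. A \emph{$\delta$-move at $y$} replaces $C$ by $C^+$ or $C^-$ according to a fresh fair coin.

Along any sequence of moves from $C_0$, the number of points is a nonnegative martingale. The maximal inequality therefore gives
\begin{equation}\label{eq:maximal}
\Pr[\text{the number of points ever reaches }x]\le|C_0|/x.
\end{equation}

\begin{lemma}\label{lem:moves}
Suppose that an adaptively chosen sequence of moves starts from a configuration $C_0$ with $|C_0|<n$ and almost surely ends in a spread configuration, of size $Z$. Let $\calE$ be the event that all configurations on the way have fewer than $n$ points. If $g$ is submodular and $g\ge c$ on all sets of size at most $n$, then some $S\subseteq B$ isometric to $C_0$ has
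\[
g(S)\ge R\cdot\E[Z\mathbf 1_\calE].
\]
\end{lemma}

\begin{proof}
Let $\bar g(S)$ be the average of $g(\sigma(S))$ over all isometries $\sigma$ of $B$. Then $\bar g$ is submodular, and $\bar g\ge c\ge0$ on sets of size at most $n$. By the choice of $B$, isometric subsets of $A$ have the same value of $\bar g$. So $\bar g(C)$ is well defined for every configuration $C$ with at most $n$ points.

Consider a move from a configuration $C$ with $|C|<n$, and view $C^+$ as a subset of $A$. The sets $C^+\setminus\{y\}$ and $C^+\setminus\{y'\}$ are both isometric to $C$. Their union is $C^+$ and their intersection is $C^-$. Hence
\[
2\bar g(C)\ge\bar g(C^+)+\bar g(C^-).
\]
Halt the process early if it reaches $n$ points. The value of $\bar g$ is then a bounded supermartingale. Its final value is nonnegative, and on $\calE$ it is at least $RZ$ by~\eqref{eq:spread}. Thus $\bar g(C_0)\ge R\,\E[Z\mathbf 1_\calE]$, and one of the terms averaged in $\bar g(C_0)$ is at least as large.
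\end{proof}

\subsection{Doubling the distances}

Our process has rounds $t=1,\dots,T$. Round $t$ uses $\delta=2^t$ and starts from an ultrametric configuration whose nonzero distances are at least $\delta$. The relation $d(x,y)\le\delta$ is then an equivalence, and we call its classes \emph{clusters}. We treat the clusters one after another.

In a cluster with $m$ points, each point founds its own \emph{family}, and a twin joins the family of the point it copies. We proceed in phases $h=1,2,\dots$ In phase $h$ we go through the nonempty families in a fixed order, applying $\delta$-moves to members of the current family until its size is $0$ or $h+1$. We stop at the first moment when only one family of the cluster is nonempty. Let $Z_m\ge1$ be its size. In particular $Z_1=1$.

Throughout the round, two members of one family are at distance $2\delta$, and members of different families are as far apart as their founders. So all the moves are allowed. At the end, each cluster has been replaced by a nonempty set with pairwise distances $2\delta$, and the distances between clusters are unchanged. This is an ultrametric with nonzero distances at least $2\delta$, as the next round requires. After round $T$ the configuration is spread.

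We write $\|X\|_p=(\E|X|^p)^{1/p}$. Let $W$ be the reciprocal of a random variable with density $xe^{-x}$ on $(0,\infty)$, so that $\E W^\theta=\Gamma(2-\theta)$ for $\theta<2$.

\begin{lemma}\label{lem:round}
The treatment of a cluster ends almost surely, and
\begin{enumerate}
\item[(a)] $\E Z_m=m$;
\item[(b)] $\|Z_m\|_p\le\Gamma(2-p)^{1/p}\,m+1$ for $1\le p<2$;
\item[(c)] $Z_m/m$ converges to $W$ in distribution as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $m\ge2$, and toss the coins of each family in advance. The size of family $i$ follows its own simple random walk, started at $1$ and absorbed at $0$. All walks are absorbed almost surely, so the treatment ends. The maximum $H_i$ of the $i$-th walk satisfies $\Pr[H_i\ge h]=1/h$ for integers $h\ge1$. We may therefore write $H_i=\lfloor1/U_i\rfloor$ with independent $U_i$ uniform in $(0,1)$. Let $U$ be the second smallest of the $U_i$, and put $h^*=\lfloor1/U\rfloor$.

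At least two families survive every phase $h<h^*$, and at most one can survive phase $h^*$. So we stop during phase $h^*$, just after some family dies. The remaining family then has size $h^*$ or $h^*+1$, which gives
\begin{equation}\label{eq:ZU}
|Z_m-1/U|\le1.
\end{equation}
The density of $U$ is $m(m-1)u(1-u)^{m-2}$. Hence the density of $mU$ tends to $xe^{-x}$, proving~(c). Moreover,
\[
\E U^{-p}=\Gamma(2-p)\,\frac{m\,\Gamma(m)}{\Gamma(m+1-p)}\le\Gamma(2-p)\,m^p,
\]
because log-convexity gives $\Gamma(m)\le(m-s)^s\,\Gamma(m-s)$ for $s=p-1$. With~\eqref{eq:ZU} this proves~(b). Finally, the total size of the $m$ families is a martingale dominated by the integrable variable $m(1/U+1)$. Dominated convergence gives~(a).
\end{proof}

\subsection{Estimating the bound}

By Lemma~\ref{lem:round}(a), the final size has expectation $|C_0|$. The danger is that this expectation comes from rare runs that exceed $n$ points. For Steiner Tree we avoid this by starting from a Cantor-like set. It is cheap to connect, and it has enough independent clusters to keep the fluctuations bounded.

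\begin{proof}[Proof of Theorem~\ref{thm:st}]
The upper bound is~\eqref{eq:trivial}. For the lower bound let $T=7k$, with $k$ chosen below. Put $b_t=1$ if $7$ divides $t$, and $b_t=2$ otherwise. Take a tree of height $T$ in which each node of height $t\ge1$ has $b_t$ children. The points of $C_0$ are its $m=2^{6k}$ leaves, and two leaves are at distance $2^t$ if their lowest common ancestor has height $t$.

There are at most $2^{6(T-t+1)/7}$ nodes of height $t-1$. Choose a leaf below each node, join it to the leaf chosen for the parent, and join the leaf of the top node to the root of the instance. This shows that every isometric copy $S$ of $C_0$ has
\begin{equation}\label{eq:cheap}
c(S)\le R+\sum_{t=1}^T2^{6(T-t+1)/7}\,2^t=O(R).
\end{equation}

The clusters of round $t$ correspond to the nodes of height $t$. Let $X_t$ and $Y_t$ be the sizes of one such cluster before and after the round, and let $Y_0=1$. Then $X_t$ is a sum of $b_t$ independent copies of $Y_{t-1}$. Given $X_t$, the variable $Y_t$ is distributed as $Z_{X_t}$. Both have mean $\mu_t=b_1\cdots b_t$, and the final size is $Z=Y_T$.

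For $1<p<2$ and independent nonnegative variables $\xi_i$ we have
\[
\E\Bigl(\sum_i\xi_i\Bigr)^p\le\sum_i\E\Bigl[\xi_i^p+\xi_i\Bigl(\sum_{j\ne i}\xi_j\Bigr)^{p-1}\Bigr]\le\sum_i\E\xi_i^p+\Bigl(\sum_i\E\xi_i\Bigr)^p,
\]
by subadditivity of $x^{p-1}$, independence and Jensen's inequality. (This estimate is standard in the study of multiplicative cascades, cf.~\cite{KP}.) So $\|X_t\|_p\le b_t^{1/p}\|Y_{t-1}\|_p+\mu_t$. Put $w=\Gamma(2-p)^{1/p}$ and $y_t=\|Y_t\|_p/\mu_t$. Lemma~\ref{lem:round}(b) gives $\|Y_t\|_p\le w\|X_t\|_p+1$, and therefore
\[
y_t\le w\,b_t^{1/p-1}\,y_{t-1}+w+1.
\]
The product of seven consecutive coefficients in this recurrence is the $p$-th root of
\[
\Gamma(2-p)^7\,2^{-6(p-1)}.
\]
At $p=1$ this expression equals $1$ and has derivative $7\gamma-6\ln2<-0.1$, where $\gamma=-\Gamma'(1)=0.5772\ldots$ Fix $p\in(1,2)$ for which it is less than $1$. Then $y_t\le\kappa$ for all $t$, with an absolute constant $\kappa$.

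By H\"older's inequality and~\eqref{eq:maximal},
\[
\E[Z\mathbf 1_\calE]\ge m-\|Z\|_p\,(1-\Pr[\calE])^{1-1/p}\ge m-\kappa m\,(m/n)^{1-1/p}.
\]
This is at least $m/2$ if $m\le\eta n$, for an absolute constant $\eta\in(0,1)$. For large $n$, take the largest $k$ with $2^{6k}\le\eta n$, so that $m=\Omega(n)$. Lemma~\ref{lem:moves} gives a copy $S$ of $C_0$ with $g(S)\ge Rm/2$. By~\eqref{eq:cheap}, $g(S)/c(S)=\Omega(n)$.
\end{proof}

\section{Submodularity Gap for Uncapacitated Facility Location}\label{sec:fl}

Clients cannot share connections, so the Cantor-like set is no longer cheap. We start instead from the configuration $C_0$ of $m$ points at pairwise distance $2$. In both problems, every copy $S$ of it has
\begin{equation}\label{eq:star}
c(S)\le R+2m.
\end{equation}
Each round now has a single cluster. When there is no limit on the sizes, this is already enough.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
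Let $m=n$, and choose $T$ so that $R(n-\varepsilon/2)\ge(n-\varepsilon)(R+2n)$; we may assume $\varepsilon<1$. The process ends almost surely and $\E Z=n$. By monotone convergence, there is a size limit $n'>n$ for which $\E[Z\mathbf 1_\calE]\ge n-\varepsilon/2$. Build the instance with parameters $n'$ and $T$, and apply Lemma~\ref{lem:moves} and~\eqref{eq:star}.
\end{proof}

\subsection{Estimating the bound}

By Lemma~\ref{lem:round}(c), each round multiplies the size by roughly an independent copy of $W$. We keep only the runs on which the size hardly changes.

\begin{proof}[Proof of Theorem~\ref{thm:fl}]
Fix $\varepsilon\in(0,1/4)$, and let $W_1,W_2,\dots$ be independent copies of $W$. The rate function of $\ln W$ is $I(x)=\sup_{\theta<2}\,(\theta x-\ln\Gamma(2-\theta))$. It is convex, and it is finite everywhere because $\ln W$ has full support. So it is continuous, and $I(0)=-\ln\Gamma_*$. The lower bound in Cram\'er's theorem~\cite[Theorem~2.2.3]{DZ} states that
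\[
\liminf_{q\to\infty}\frac1q\ln\Pr\bigl[1<W_1\cdots W_q<e^{\varepsilon q}\bigr]\ge-\inf_{0<x<\varepsilon}I(x)\ge\ln\Gamma_*.
\]
We can thus fix $q$ such that this probability is at least $3\rho$, where $\rho=(\Gamma_*e^{-\varepsilon})^q$.

Consider a block of $q$ consecutive rounds that starts with $x$ points and ends with $x'$ points. Applying Lemma~\ref{lem:round}(c) $q$ times, and using $W>0$, we see that $x'/x$ converges in distribution to $W_1\cdots W_q$ as $x\to\infty$. So there is $x_0$, depending only on $\varepsilon$, such that $\Pr[x<x'<e^{\varepsilon q}x]\ge2\rho$ for all $x\ge x_0$. Call the block \emph{good} if $x<x'<e^{\varepsilon q}x$ and the size stays below $x/\rho$ throughout. By~\eqref{eq:maximal}, a block starting from $x\ge x_0$ points is good with probability at least $\rho$.

Now choose
\[
T=q\Bigl\lfloor\frac{\log_2n}{q}\Bigr\rfloor,\qquad m=\lfloor\rho\,n\,e^{-\varepsilon T}\rfloor.
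\]
Then $2^{-q}n\le R\le n$ and $e^{\varepsilon T}\le n^{2\varepsilon}$, so $m\ge x_0$ for large $n$. All $T/q$ blocks are good with probability at least $\rho^{T/q}=\Gamma_*^Te^{-\varepsilon T}$. In that case $Z\ge m$, and the size stays below $me^{\varepsilon T}/\rho\le n$, so $\calE$ occurs. Lemma~\ref{lem:moves} and~\eqref{eq:star} give a set $S$ of $m<n$ clients with
\[
\frac{g(S)}{c(S)}\ge\frac{R\,m\,\Gamma_*^Te^{-\varepsilon T}}{3n}=\Omega\bigl(n^{1+\log_2\Gamma_*-4\varepsilon}\bigr).
\]
The hidden constant depends only on $\varepsilon$, which was arbitrary.
\end{proof}

\section{Realising $\Theta(\log N/\log\log N)$ submodular approximation for Facility Location}\label{sec:upper}

We now prove Theorem~\ref{thm:tight}. Throughout the section $N$ is large, all $o(1)$ terms depend only on $N$, and
\[
\ell=\ln\ln N,\qquad\Lambda=\frac{2\ln N}{\ell-6\ln\ell}=(2+o(1))\frac{\ln N}{\ln\ln N}.
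\]
In our proxy, a client offers, for each radius $r$, a payment $dr$ to some facility within distance $r$. A facility accepts payments up to its opening cost. The proxy is small on a group of nearby clients if their offers go to few facilities. The following lemma arranges this, obliviously to the group.

\begin{lemma}\label{lem:labels}
Let $P$ be a nonempty set of at most $N$ points in a finite metric space. There is a random map that assigns a \emph{label} $\pi(x,r)\in P$ to every point $x$ and every $r>0$ with $r\ge\Lambda\,d(x,P)/2$, with two properties.
\begin{enumerate}
\item[(a)] We always have $d(x,\pi(x,r))\le r$.
\item[(b)] Let $z$ be any point and let $0<a\le b\le2Na$. The expected number of distinct labels of the pairs $(x,r)$ with $d(x,z)\le r/\Lambda$ and $a\le r\le b$ is at most
\[
(1+o(1))\frac{\ln(b/a)}{\ell}+O\Bigl(\frac{\ln N}{\ell^3}\Bigr).
\]
\end{enumerate}
\end{lemma}

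The proof uses the exponential shifts of Miller, Peng and Xu~\cite{MPX}, with the same shifts on all scales. By default we use only scales that are a factor of almost $\ln N$ apart, a spacing familiar from online facility location~\cite{Fotakis}. When the default label is too far away we move to a smaller scale, and a monotone potential shows that this is rarely needed.

\begin{proof}
Put $H=\ln N+\ell$ and $q=\lceil\ell\rceil$. Let $L$ be the largest power of $2$ not exceeding $\ln N/\ell^7$, so that $\ln L=(1-o(1))\ell$. The numbers $2^{i/q}$ with $i\in\mathbb Z$ are \emph{scales}, and the integer powers of $L$ are \emph{coarse} scales.

Draw independent exponential variables $\xi_v$ of mean $1$ for $v\in P$, and condition on $\max_v\xi_v\le H$. This event has probability at least $1-1/\ln N$. So the conditioning increases the expectation of a nonnegative variable by a factor of at most $1+o(1)$. For a point $x$ and $\tau>0$, the \emph{score} of $v\in P$ is $\xi_v-d(x,v)/\tau$. Let $M_x(\tau)$ be the largest score and $v_x(\tau)$ a point attaining it, with a fixed rule for ties. The function $M_x$ is nondecreasing, and
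\begin{equation}\label{eq:M}
-\frac{d(x,P)}{\tau}\le M_x(\tau)\le H,\qquad|M_x(\tau)-M_z(\tau)|\le\frac{d(x,z)}{\tau}.
\end{equation}
The first of these inequalities implies
\begin{equation}\label{eq:dist}
d(x,v_x(\tau))\le d(x,P)+\tau H.
\end{equation}

Given $(x,r)$, let $\tau_0$ be the largest coarse scale not exceeding $r/\ell^5$. Let $\tau\le\tau_0$ be the largest scale with $d(x,v_x(\tau))\le r$. It exists by~\eqref{eq:dist}, as $d(x,P)<r$. We set $\pi(x,r)=v_x(\tau)$, so that (a) holds.

\trueparagraph{Labels on one scale.} Fix $z,a,b$ and consider only pairs as in~(b). Let $Q_\tau(s)$ be the number of $v\in P$ whose score for $z$ and $\tau$ is at least $M_z(\tau)-s$. If a pair $(x,r)$ uses the scale $\tau$, then by~\eqref{eq:M} its label is counted by $Q_\tau(s)$ for
\[
s=\frac{2r}{\Lambda\tau}.
\]
We call this $s$ the \emph{slack} of the pair.

Before the conditioning we have $\Pr[Q_\tau(s)>i]\le(1-e^{-s})^i$, by the argument of~\cite[Lemma~2.2]{MPVX}. Indeed, fix the $(i+1)$-st largest score and the identities of the $i$ points above it. Their excesses over that score are independent, and by memorylessness each stochastically dominates an exponential variable of mean $1$. For $Q_\tau(s)>i$, all of them must be at most $s$. Summing the tail, and using a union bound for any fixed set of $J$ scales, we get after the conditioning
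\begin{equation}\label{eq:Q}
\E Q_\tau(s)\le(1+o(1))e^s,\qquad\E\max_\tau Q_\tau(s)=O\bigl(e^s(1+\ln J)\bigr).
\end{equation}

\trueparagraph{Pairs with $\tau=\tau_0$.} Here $r/\tau\le\ell^5L$, so the slack is at most $1/\ell$. These pairs use only coarse scales in $(a/(\ell^5L),\,b/\ell^5]$, of which there are at most $\ln(b/a)/\ln L+2$. By~\eqref{eq:Q} they have at most $(1+o(1))\ln(b/a)/\ell+O(1)$ labels in expectation.

\trueparagraph{Pairs with $\tau<\tau_0$.} Call a scale \emph{exceptional} if such a pair uses it. Put $\tau'=2^{1/q}\tau\le\tau_0$ and $u=v_x(\tau')$. By the maximality of $\tau$ and~\eqref{eq:dist},
\[
r<d(x,u)\le2r/\Lambda+\tau'H,\qquad\text{so}\qquad\frac r{\tau'}\le\frac{H\Lambda}{\Lambda-2}\le2H.
\]
This has three consequences. First, $\tau$ lies in $[a/(4H),b]$, a fixed range with $J=O(q\ln N)$ scales, where $\ln J=O(\ell)$. Second, the slack is at most
\[
\frac{2^{1/q}\cdot2H}{\Lambda-2}\le\Bigl(1+\frac1\ell\Bigr)(\ell-6\ln\ell)\le\ell-6\ln\ell+1=:s^*.
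\]
Third, $d(z,P)\le3r/\Lambda$ and~\eqref{eq:M} give $M_z(\tau')\ge-6H/\Lambda\ge-H$.

Comparing the scores of $u$ for $x$ on the scales $2\tau'$ and $\tau'$ shows that $M_x(2\tau')-M_x(\tau')\ge r/(2\tau')$. By~\eqref{eq:M},
\begin{equation}\label{eq:growth}
\Delta(\tau):=M_z(2\tau')-M_z(\tau')\ge\frac r{2\tau'}-\frac{3r}{2\Lambda\tau'}\ge\frac r{8\tau}.
\end{equation}
Split the exceptional scales $2^{i/q}$ into $q$ classes according to $i\bmod q$. Within a class the intervals $[\tau',2\tau']$ have disjoint interiors, and on them the nondecreasing function $M_z$ takes values in $[-H,H]$. Hence the sum of $\Delta(\tau)$ over all exceptional scales is at most $2qH$, for every outcome of the shifts.

Since $r/\tau\ge\ell^5$, inequality~\eqref{eq:growth} shows that there are at most $16qH/\ell^5=O(\ln N/\ell^4)$ exceptional scales. A scale used with slack greater than $1$ has $\Delta(\tau)\ge\Lambda/16$, so there are at most $32qH/\Lambda=O(\ell^2)$ of those. With maxima taken over the $J$ scales above, the pairs with $\tau<\tau_0$ therefore have at most
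\[
O(\ln N/\ell^4)\cdot\max_\tau Q_\tau(1)+O(\ell^2)\cdot\max_\tau Q_\tau(s^*)
\]
labels. As $e^{s^*}=e\ln N/\ell^6$, the expectation of this is $O(\ln N/\ell^3)$ by~\eqref{eq:Q}.
\end{proof}

\trueparagraph{The proxy.} Round each positive opening cost up to a power of $1+1/\ell$. Let $\phi_1<\phi_2<\cdots$ be the distinct rounded costs, where $\phi_1$ may be $0$. Let $\delta_k(x)$ be the distance from $x$ to the nearest facility of rounded cost at most $\phi_k$, and let $\delta_0(x)=\infty$. Choose one such nearest facility for each candidate client, and let $P_k$ be the set of chosen facilities. Then $|P_k|\le N$ and $d(j,P_k)=\delta_k(j)$ for all $j\in V$. Let $\pi_k$ be the map given by Lemma~\ref{lem:labels} for $P_k$.

For $j\in V$ and $0<r\le c(\{j\})$, the \emph{class} of $(j,r)$ is the least $k$ with $r\ge\Lambda\delta_k(j)/2$, and its label is $\pi_k(j,r)$. If there is no such $k$, the label is a dummy symbol $\bot$. Let $w(j,v)$ be the measure of the set of $r$ for which $(j,r)$ has label $v$. We define
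\[
G(S)=\sum_{j\in S}w(j,\bot)+\sum_{v\in F}\min\Bigl(f_v,\ \sum_{j\in S}w(j,v)\Bigr),\qquad g(S)=\E\,G(S).
\]
Every summand is a nondecreasing concave function of a nonnegative modular function. So $g$ is monotone and submodular, and $g(\emptyset)=0$.

\begin{lemma}\label{lem:dominates}
$G(S)\ge c(S)$ for every $S\subseteq V$ and every outcome of the labels.
\end{lemma}

\begin{proof}
Open the set $F'$ of facilities $v$ with $\sum_{j\in S}w(j,v)\ge f_v$. Then $G(S)$ is the opening cost of $F'$ plus, for each $j\in S$, the measure of the radii whose label is not in $F'$. By Lemma~\ref{lem:labels}(a), no radius $r<d(j,F')$ has its label in $F'$. So $j$ contributes at least $\min\{d(j,F'),c(\{j\})\}$, where $d(j,\emptyset)=\infty$. This pays either for connecting $j$ to $F'$ or for serving $j$ on its own.
\end{proof}

\begin{lemma}\label{lem:star}
For every facility $z$ and every $S\subseteq V$,
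\[
g(S)\le(1+o(1))\frac{\ln N}{\ell}\,f_z+\Lambda\sum_{j\in S}d(j,z).
\]
\end{lemma}

\begin{proof}
Call a pair $(j,r)$ with $j\in S$ \emph{small} if $r\le\max\{\Lambda d(j,z),f_z/N\}$, and \emph{large} otherwise. The small pairs have total measure at most $f_z+\Lambda\sum_{j\in S}d(j,z)$. A large pair satisfies $r\le c(\{j\})\le f_z+r/\Lambda$, so $f_z/N<r\le2f_z$. In particular there are no large pairs if $f_z=0$, and we may assume $f_z>0$.

Let $\phi_{k^*}$ be the rounded cost of $z$. For a large pair we have $\delta_{k^*}(j)\le d(j,z)<r/\Lambda$, so it has a class $k\le k^*$. Consequently, $G(S)$ is at most the measure of the small pairs plus the total opening cost of the labels of large pairs.

A large pair of class $k$ has $\delta_k(j)\le2r/\Lambda<\delta_{k-1}(j)$. By the triangle inequality, $\delta_k(z)\le3r/\Lambda$ and $\delta_{k-1}(z)>r/\Lambda$. Thus
\[
r\in[f_z/N,\,2f_z]\cap[\Lambda\delta_k(z)/3,\ \Lambda\delta_{k-1}(z)].
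\]
Measure intervals by $dr/r$, and let $y_k$ be the measure of $[f_z/N,2f_z]\cap[\Lambda\delta_k(z),\Lambda\delta_{k-1}(z)]$. The displayed interval has measure at most $y_k+\ln3$. Since $\delta_k(z)$ is nonincreasing in $k$, we have $\sum_ky_k\le\ln(2N)$. Also $\sum_{k\le k^*}\phi_k=O(\ell f_z)$ and $\phi_{k^*}\le(1+1/\ell)f_z$. By Lemma~\ref{lem:labels}(b), the expected opening cost of the labels of large pairs is at most
\[
\sum_{k\le k^*}\phi_k\Bigl((1+o(1))\frac{y_k}{\ell}+O\Bigl(\frac{\ln N}{\ell^3}\Bigr)\Bigr)\le(1+o(1))\frac{\ln N}{\ell}\,f_z+O\Bigl(\frac{\ln N}{\ell^2}\Bigr)f_z.\qedhere
\]
\end{proof}

The function $g$ is subadditive. We apply Lemma~\ref{lem:star} to each facility of an optimal solution for $S$, together with the clients it serves. Summing, and using Lemma~\ref{lem:dominates}, we get $c(S)\le g(S)\le\Lambda\,c(S)$ for large $N$. This is the upper bound of Theorem~\ref{thm:tight}.

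\subsection{Estimating the lower bound}

The recurrence used in~\cite{BBLM} can be solved for any branching factor. We need it here and in the next section.

\begin{lemma}\label{lem:abel}
Let $b>1$, $\beta>0$ and $p_0\ge G_0\ge0$. If $G_i\ge\beta b^i$ and $G_i-G_{i-1}\le b^i(p_i-p_{i-1})$ for $1\le i\le k$, then $p_k\ge(1-1/b)\beta k$.
\end{lemma}

\begin{proof}
We have $p_k\ge G_0+\sum_{i=1}^kb^{-i}(G_i-G_{i-1})\ge(1-1/b)\sum_{i=1}^kb^{-i}G_i$.
\end{proof}

Let $b=\lceil\ln\ln N\rceil$ and $D=\lceil\ln N\rceil$, and let $k$ be largest with $2(bD)^k\le N$. Then $k=(1-o(1))\ln N/\ln\ln N$. Take a complete $b$-ary tree of depth $k$ with a facility of cost $1$ in every leaf. A vertex of depth $i$ carries $D^i$ clients, and the edge above it has length $D^{-i}$. There are at most $N$ clients.

Suppose that $g$ is submodular and satisfies~\eqref{eq:approx}. Let $G_i$ be its value on all clients of depth at most $i$. Let $p_i$ be its average value on the clients of a path from the root to depth $i$. For each vertex of depth $i$, a solution either opens a facility below it or pays at least $1$ for its clients. So $G_i\ge b^i$. Adding the vertices of depth $i$ one at a time, submodularity gives $G_i-G_{i-1}\le b^i(p_i-p_{i-1})$. Lemma~\ref{lem:abel} yields $p_k\ge(1-1/b)k$. On the other hand, the clients of a root-to-leaf path can be served from its leaf at cost at most $1+k/(D-1)=1+o(1)$. Hence $\lambda\ge(1-o(1))k$, which completes the proof of Theorem~\ref{thm:tight}.

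\section{Steiner Tree in the Euclidean plane}

In the plane we refine a grid first along its rows and then along its columns. The only cheap sets needed are then straight lines.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
The upper bound holds in all metrics~\cite{GNR,BBLM}. For the lower bound let $k=\lfloor\log_4N\rfloor$ and $I=\{i/2^k:0\le i<2^k\}$. Take the grid $I\times I$ rooted at the origin, and suppose that $g$ is submodular and satisfies~\eqref{eq:approx}.

Choose $x,y\in I$ independently and uniformly. For $0\le i\le k$ let $A_i=I\cap(x+2^{-i}\mathbb Z)$ and $B_i=I\cap(y+2^{-i}\mathbb Z)$. These sets have size $2^i$ and grow with $i$. Put
\[
G_i=\E\,g(A_i\times B_i),\qquad h_i=\E\,g(A_i\times\{y\}),\qquad v_i=\E\,g(\{x\}\times B_i).
\]
Refining one row at a time, submodularity gives
\[
g(A_i\times B_{i-1})-g(A_{i-1}\times B_{i-1})\le\sum_{y'\in B_{i-1}}\bigl(g(A_i\times\{y'\})-g(A_{i-1}\times\{y'\})\bigr).
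\]
A uniform element of $B_{i-1}$ is uniform in $I$ and independent of $x$. So the right-hand side has expectation $2^{i-1}(h_i-h_{i-1})$. Refining the $2^i$ columns in the same way, we obtain
\[
G_i-G_{i-1}\le2^i(p_i-p_{i-1}),\qquad\text{where }p_i=h_i/2+v_i.
\]
Moreover $p_0=3G_0/2\ge G_0\ge0$. For $i\ge1$, a tour through the $4^i$ points of $A_i\times B_i$ has length at least $4^i2^{-i}$, so $G_i\ge2^i/2$. Lemma~\ref{lem:abel} gives $p_k\ge k/4$. A full row or column can be connected to the root at cost at most $2$, so $p_k\le3\lambda$. Therefore $\lambda\ge k/12$.
\end{proof}

\section{Concluding remarks}

In terms of the number of candidates, the order of the gap is now known for both problems, and it agrees with the order of the online competitive ratio. For UFL only a factor of $2$ in the leading constant is left open.

In terms of the number of requests this agreement breaks down completely. Here our bound is tight for Steiner Tree, while the exponent of $SG_n(UFL)$ is only known to lie between $0.8247$ and $1$. We have also not tried to control the size of the metrics supplied by Theorem~\ref{thm:eppa}. For Steiner Tree a gap of $\Omega(n)$ requires $2^{\Omega(n)}$ points, and it would be interesting to know whether $2^{O(n)}$ points suffice.

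\end{document}
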